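# Pessimistic Exploration in Markov Decision Processes: Hedging over States versus Hedging over Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The percentile criterion selects a cautious policy for a Markov decision process (MDP) whose parameters are estimated from data. We ask whether such a policy can also be trusted to collect the data over a known number $T$ of rounds. With known transitions and unknown rewards, the answer depends on where risk is measured. When observations come from a large fleet of machines, redeploying the exact Gaussian percentile policy can incur regret $\tilde\Omega(T^{2/3})$ on an MDP of polylogarithmic size. This holds at every fixed confidence level above one half and for a wide class of schedules. In contrast, a rule that measures risk over mixtures of policies has normalized regret $\tilde O(\sqrt{|S||A|T})$ in every MDP with known transitions, which is the minimax rate up to a logarithm. The rule maximizes an estimated mean minus a variance and uses no exploration bonus. It also attains the minimax rate, up to logarithms, for contextual bandits with a realizable function class. Its regret is $\tilde O(d^{3/2}\sqrt T)$ when transitions are known and rewards are linear in $d$ features. With unknown transitions its regret is $\sqrt T$ times a polynomial in the size, the horizon and the inverse of the smallest initial probability. The guarantees are statistical, and we prove no running time bound.

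## 1. Introduction

The parameters of an MDP are seldom known exactly, and a policy optimized for estimated parameters tends to deliver less than it promises. Robust MDPs (Iyengar, 2005) guard against the worst parameters in a given set. Delage and Mannor (2007) proposed to maximize a percentile of the return instead, and reduced the case of Gaussian rewards to a second order cone program. They also used the criterion to decide which observations to buy. They noted that their sampling rule does not in general find the optimal policy, and suggested extending percentile based exploration to online learning.

There is reason to doubt that caution can drive exploration. Pessimism is the standard principle for learning from a fixed data set (Jin et al., 2021), but agents who repeatedly choose the action with the best pessimistic index are known to fail (Banihashem et al., 2023). The percentile policy, however, is often randomized, because spreading over independent errors lowers risk. A cautious decision maker thus has a motive of its own to try several things. The question is whether this motive is enough.

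In this paper we show that it is not enough for $\sqrt T$ regret with polynomial constants when one hedges over states, as the exact percentile policy does. It is enough when one hedges over policies. A single rule of the second kind gives the following bounds, where $H$ is the effective horizon and returns lie in $[0,1]$.

| Setting | Regret, up to logarithms |
|---|---|
| Known transitions, unknown rewards | $\sqrt{\lvert S\rvert\lvert A\rvert T}$ |
| Known transitions, random contexts, rewards in a finite class $\mathcal F$ | $\sqrt{\lvert S\rvert\lvert A\rvert T\ln\lvert\mathcal F\rvert}$ |
| Known transitions, rewards linear in $d$ features | $d^{3/2}\sqrt T$ |
| Unknown transitions and rewards, initial probabilities at least $q_{\min}>0$ | $H^2\lvert S\rvert\sqrt{\lvert A\rvert T}/q_{\min}$ |

Algorithms that explore on purpose already achieve these rates or better. The contribution is to obtain them from risk aversion, and to show that the exact percentile criterion cannot.

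Section 2 defines the online problem. Section 3 proves the lower bound, then introduces the new rule and its geometric analysis. Section 4 derives the regret bounds, and Section 5 discusses earlier work and limitations.

## 2. Background

### 2.1. The Nominal MDP Problem

We consider finite state and action spaces $S$ and $A$, transitions $P$, an initial distribution $q$ and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The $m=|S||A|$ pairs $i=(s,a)$ have mean rewards $r_i\in[0,1]$. Unreachable states are discarded. The occupancy of a policy $\pi$ is the probability vector
$$\rho^\pi_i=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P\big((s_k,a_k)=i\big),$$
and its return is $\rho^\pi\cdot r$. The optimal return is $J^*$. The occupancies form a polytope, and each of its points is produced by a stationary randomized policy (Puterman, 1994).

### 2.2. The Percentile MDP Problem

Suppose the rewards are believed to be independent Gaussians with means $\mu_i$ and precisions $N_i$. Let $\Phi$ be the standard normal distribution function. The largest return that can be guaranteed with probability $\eta>1/2$ is (Delage & Mannor, 2007)
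$$\max_\rho\ \rho\cdot\mu-z\Big(\sum_i\rho_i^2/N_i\Big)^{1/2},\qquad z=\Phi^{-1}(\eta).\tag{1}$$
Its Lagrangian form, with multiplier $\beta>0$, is
$$\max_\rho\ \rho\cdot\mu-\frac\beta2\sum_i\rho_i^2/N_i.\tag{2}$$
When rewards depend on the state alone, as in their paper, $i$ ranges over states.

### 2.3. The Online Problem

There are $T\ge2$ rounds, and $T$ is known. In round $t$ the learner chooses a distribution over policies, draws a policy $\pi$ from it, and runs it. For each pair it receives a weight $W_{t,i}\in[0,1]$ with conditional mean $\rho_i^\pi$, and a reading $Y_{t,i}$. Given the past, the policy and the weights,
$$\mathbb E\,e^{\lambda(Y_{t,i}-W_{t,i}r_i)}\le e^{\lambda^2W_{t,i}/2}\quad\text{for all real }\lambda.$$
Two cases are of interest.

- In the *sample model*, one pair is drawn from $\rho^\pi$ and its reward is measured with noise. That pair has weight 1 and the others have weight 0.
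- In the *fleet model*, $W_{t,i}=\rho^\pi_i$. This describes many machines that run the same policy and each report a very noisy measurement.

A prior $\mathcal N(\mu_0,1)$ with $\mu_0\in[0,1]$ and a Gaussian likelihood give the posterior parameters
$$N_{t,i}=1+\sum_{\tau<t}W_{\tau,i},\qquad \mu_{t,i}=\Big(\mu_0+\sum_{\tau<t}Y_{\tau,i}\Big)\Big/N_{t,i}.$$
Our upper bounds allow $\mu_0=0$, so they do not rely on an optimistic prior. The regret $\mathrm{Reg}(T)$ is the sum over rounds of $J^*$ minus the mean return of the chosen distribution.

## 3. Repeated Decision Making under Parameter Uncertainty

### 3.1. The Case of Hedging over States

The exact criterion has the following weakness. When the learner shifts traffic toward a better state, that state briefly carries more traffic than its data justify, and every route through it looks risky. If such shifts occur at all time scales, a good route can look risky for the whole run.

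**Theorem 3.1:** *For every large enough $T$ there is an MDP with known transitions, two actions, $O(\ln^2T)$ states, $H=O(\ln^2T)$ and state rewards in $[0,1]$, observed in the fleet model, with the following property. Suppose a learner has independent $\mathcal N(1/2,1)$ priors on the state rewards. Suppose it solves (1) in each round, with preset values $z_t>0$ such that $z_t/\sqrt t$ is nonincreasing. Then*
$$\mathbb E\,\mathrm{Reg}(T)=\Omega(T^{2/3}/\ln^4T).$$
*The same holds if it solves (2) with any fixed $\beta>0$. The implied constant is absolute.*

**Proof.** *The instance.* Let $\chi=\lceil3\ln T\rceil$. Let $c_1,\dots,c_K$ list each of the numbers $2^{-1},\dots,2^{-\lceil2\log_2T\rceil}$ exactly $512\chi$ times. Put $\gamma=1-1/K$, $\zeta=1/(3K)$ and $t_0=\lceil T^{2/3}\rceil$.

The MDP has a ladder and a corridor, which end in a common absorbing state. The ladder has a first state $L_0$ and rungs $\{L_j^+,L_j^-\}$ for $1\le j\le K$. In the ladder, the action selects which state of the next rung is visited. The corridor $R_0,\dots,R_K$ is followed whatever the action. A further state $h$ leads to rung 1 just as $L_0$ does, and a root state chooses between $h$ and $R_0$.

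The initial distribution is proportional to $1,1,\zeta/\gamma$ on $L_0$, $R_0$ and the root. We measure rewards and posterior means from $1/2$. The reward is $-c_j$ at $L_j^-$, $r_h=t_0^{-1/2}$ at $h$, and $0$ elsewhere. The reading at $h$ has Gaussian noise with variance equal to its weight. All other readings are noiseless.

Let $\theta$ be the probability of choosing $h$ at the root, and let $u_j=(1-\gamma)q(L_0)\gamma^j$. For $j\le K$ we have $\gamma^j\ge1/4$ and $u_j\ge1/(12K)$. The occupancies of $h$, rung $j$ and $R_j$ are
$$u_0\zeta\theta,\qquad u_j(1+\zeta\theta),\qquad u_j(1+\zeta-\zeta\theta).$$
The other state occupancies do not depend on the policy. The regret of one round is $r_hu_0\zeta(1-\theta)+\sum_jc_j\rho(L_j^-)$.

*The multiplier.* Let $\rho_t$ be the learner's solution, $g_t(s)=\rho_t(s)/N_t(s)$ and $\sigma_t^2=\sum_s\rho_t(s)g_t(s)$. By first order optimality, $\rho_t$ maximizes the linear function
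$$\rho\mapsto\rho\cdot(\lambda_t\mu_t-g_t),\tag{3}$$
where $\lambda_t=\sigma_t/z_t$ for (1) and $\lambda_t=1/\beta$ for (2). Put $\psi_t=z_t/\sqrt t$ in the first case and $\psi_t=\beta/t$ in the second. This sequence is deterministic and nonincreasing. We claim that
$$\lambda_t\ge\frac1{2t\psi_t}\ \ (t\ge|S|),\qquad\quad\sum_{\tau<t}\lambda_\tau\le\frac\chi{\psi_t}\ \ (t\le T).\tag{4}$$
Both bounds are immediate for (2). For (1), the first follows from $\sigma_t^2\ge1/\sum_sN_t(s)\ge1/(2t)$.

For the second, the occupancy of each state is maximized by one of three policies: $\theta=0$, or $\theta=1$ with only $+$ states, or $\theta=1$ with only $-$ states. The maximal occupancies therefore sum to at most 3. Since $x\le2\ln(1+x)$ on $[0,1]$, we have $\sum_\tau g_\tau(s)\le2\ln(1+T)$, and so $\sum_\tau\sigma_\tau^2\le6\ln(1+T)$. Cauchy–Schwarz gives $\sum_\tau\sigma_\tau/\sqrt\tau\le\chi$, which proves (4).

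*One rung.* Write $g_j^\pm,N_j^\pm,\mu_j^\pm$ for the values at $L_j^\pm$ in round $t$. Here $\mu_j^+=0$ and $\mu_j^-=-c_j(1-1/N_j^-)$. By (3), the state $L_j^+$ has positive occupancy and
$$g_j^+-g_j^-=\min\{\lambda_t|\mu_j^-|,\ g_j^+\}.\tag{5}$$
In each round the ratio $N_j^+/N_j^-$ is multiplied by $(1+g_j^+)/(1+g_j^-)\le e^{\lambda_tc_j}$. By (4),
$$c_j\le\psi_t/\chi\quad\Longrightarrow\quad N_j^-\ge\tfrac14(N_j^++N_j^-)\ge\tfrac14u_j(t-1).\tag{6}$$

*The case $\psi_{t_0}>1$.* Apply (6) in round $t_0$ to a rung with $1/(2\chi)<c_j\le1/\chi$. The regret is at least $c_j(N_j^--1)=\Omega(T^{2/3}/\ln^3T)$.

*The case $\psi_{t_0}\le1$.* We claim that if $t_0\le t\le T$ and $\mu_t(h)\le-r_h$, then $\theta=0$ in round $t$.

Suppose not. Then a little flow can be moved from the path $h,L_1^+,\dots,L_K^+$ to the corridor. Let $\bar g_j$ be the occupancy of rung $j$ divided by $N_j^++N_j^-$. This is a weighted average of $g_j^+$ and $g_j^-$, so $\bar g_j\le g_j^+$. Optimality in (3) gives
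$$\lambda_tr_h+\sum_{j\ge1}\gamma^j(g_j^+-\bar g_j)\le g_t(R_0)+\sum_{j\ge1}\gamma^j\big(g_t(R_j)-\bar g_j\big).\tag{7}$$
For large $T$ we have $u_j\zeta(t-1)\ge2$. The occupancy formulas then give
$$g_t(R_j)\le\frac{1+\zeta}{t-1},\qquad\bar g_j\ge\frac{1-2\zeta}{t-1}.$$
The right side of (7) is thus at most $(2+\zeta)/(t-1)\le3/t$.

If $\psi_t\le1/T$, then $\lambda_tr_h>3/t$ by (4), a contradiction. Otherwise there are $512\chi$ rungs with $\psi_t/(2\chi)<c_j\le\psi_t/\chi$. For these, (6) gives $N_j^-\ge2$, so $\lambda_t|\mu_j^-|\ge1/(8\chi t)$. Also $g_j^+\ge\bar g_j\ge1/(2t)$. By (5) and (6),
$$g_j^+-\bar g_j=\frac{N_j^-}{N_j^++N_j^-}(g_j^+-g_j^-)\ge\frac1{32\chi t}.$$
The left side of (7) is then at least $4/t$, again a contradiction. This proves the claim.

Let $w=N_t(h)-1$. Since the increments of $w$ are predictable, the accumulated noise at $h$ can be represented as $B(w)$ for a standard Brownian motion $B$. Thus $\mu_t(h)=(r_hw+B(w))/(1+w)$. With a positive probability that does not depend on $T$, we have $B(t_0)\le-3\sqrt{t_0}$ and $B(w)\le B(t_0)+1$ on $[t_0,t_0+1]$. On this event, $\mu_t(h)\le-r_h$ whenever $w\in[t_0,t_0+1]$.

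Now $w$ grows by at most 1 per round. By the claim, it stops growing as soon as it enters this interval. The regret on this event is at least $r_h(u_0\zeta T-t_0-1)=\Omega(T^{2/3}/\ln^4T)$. ∎

### 3.2. The Case of Hedging over Policies

We now apply Problem (2) with policies in the place of states. Let the policies be indexed by a compact convex set $\Pi$. Let $f^*:\Pi\to[0,1]$ be the true return and $f_t:\Pi\to[0,1]$ its estimate in round $t$, all continuous. Put $\Delta=J^*-f^*$.

We use one of two reference probability measures $\nu$. Their densities are taken with respect to Lebesgue measure on the affine hull of $\Pi$.

- The *uniform* measure. Here $d$ denotes any number with $d\ge\max\{1,\dim\Pi\}$.
- The *product* measure, with density proportional to $\prod_i\pi_i$. Here $\Pi$ has at most $m$ coordinates, each in $[0,1]$ and not identically zero, and $d=2m$.

A *mixture* is a probability density $p$ with respect to $\nu$. We write $\langle p,f\rangle=\int pf\,d\nu$. If $p_1,\dots,p_{t-1}$ have been played, the *exposure* and its associated variance are
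$$n_t=1+\sum_{\tau<t}p_\tau,\qquad\|p\|_t^2=\int\frac{p^2}{n_t}\,d\nu.$$
Thus $\nu$ acts as a prior worth one round, and $\int n_t\,d\nu=t$. The *hedging rule* plays
$$p_t=\arg\max_p\ \langle p,f_t\rangle-\frac\beta2\|p\|_t^2.\tag{8}$$

This variance is more conservative than the one in (2). Let $\bar\rho=\int p\rho^\pi d\nu$, and let $Z_{t,i}=\int n_t\rho_i^\pi d\nu$ be the exposure of pair $i$. Cauchy–Schwarz gives $\sum_i\bar\rho_i^2/Z_{t,i}\le\|p\|_t^2$.

**Lemma 3.2:** *Let $y_t$ solve $\int n_t(f_t-y_t)_+\,d\nu=\beta$. Then $p_t=n_t(f_t-y_t)_+/\beta$, and the value of (8) is $v_t=y_t+\frac\beta2\|p_t\|_t^2$. Moreover, with $z_t=\beta\|p_t\|_t\ge\beta/\sqrt t$, the mixture $p_t$ maximizes*
$$\langle p,f_t\rangle-z_t\|p\|_t=\min\Big\{\langle p,f\rangle:\int n_t(f-f_t)^2d\nu\le z_t^2\Big\},\tag{9}$$
*and the maximum is $y_t$.*

**Proof.** Maximizing $p(f_t-y_t)-\beta p^2/(2n_t)$ pointwise over $p\ge0$ gives $p_t$ and $v_t$. For any mixture $p$,
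$$\langle p,f_t\rangle\le y_t+\beta\int\frac{pp_t}{n_t}\,d\nu\le y_t+z_t\|p\|_t,$$
with equality at $p=p_t$. The identity (9) and the bound $\|p_t\|_t^2\ge1/t$ follow from Cauchy–Schwarz. ∎

So $p_t$ is the exact robust decision for an ellipsoid. It is also percentile optimal at level $\Phi(z_t)>1/2$ in the working model that treats the error of $f_t$ as Gaussian white noise of precision $n_t$. With $E_t=\int n_t(f_t-f^*)^2d\nu$, every mixture satisfies
$$|\langle p,f_t-f^*\rangle|\le\frac\beta2\|p\|_t^2+\frac{E_t}{2\beta}.\tag{10}$$

### 3.3. Coverage of Near Optimal Policies

This subsection is deterministic. We assume that there are a constant $\Lambda\ge1$ and functions $\varepsilon_t\ge|f_t-f^*|$ such that, for all $\pi,\pi'\in\Pi$ and $a\in[0,1]$,
$$\begin{aligned}f^*(\pi)-f^*\big((1-a)\pi+a\pi'\big)&\le a\Lambda\big(\Delta(\pi)+\Delta(\pi')\big),\\ f_t(\pi)-f_t\big((1-a)\pi+a\pi'\big)&\le a\Lambda\big(\Delta(\pi)+\Delta(\pi')+\varepsilon_t(\pi)+\varepsilon_t(\pi')\big).\end{aligned}\tag{11}$$
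For affine $f^*$ and $f_t$ this holds with $\Lambda=1$. Define
$$D=2d\ln(4\Lambda T),\qquad\Gamma=\beta D,\qquad\alpha=\frac1{26\Lambda D}.$$
We say that $\pi'$ is *covered* in round $t$ if there is a set $U\subseteq\Pi$ with $\int_Un_t\,d\nu\ge t/2$ and
$$n_t\big((1-\alpha)\pi+\alpha\pi'\big)\ge n_t(\pi)/e\quad\text{for all }\pi\in U.$$
A covered policy may never have been played. Its return can still be inferred from the data.

**Lemma 3.3:** *Let $\pi'$ be covered in round $t$.*

*(a) For the product measure, with $M_{t,i}=\int n_t\pi_i\,d\nu$, we have $\sum_i\pi_i'/M_{t,i}\le12/(\alpha t)$.*

*(b) For the uniform measure and any affine $h$, we have $h(\pi')^2\le\frac{16}{\alpha^2t}\int n_th^2d\nu$.*

**Proof.** For $a\in(0,1)$, the map $\phi(\pi)=(1-a)\pi+a\pi'$ sends $\Pi$ injectively into itself, with Jacobian $(1-a)^{\dim\Pi}$. It multiplies the product density by at least $(1-a)^m(1+aQ(\pi))$, where $Q(\pi)=\sum_i\pi_i'/\pi_i$. Put $Q=0$ for the uniform measure. In both cases, for every $\pi'\in\Pi$ and $G\ge0$,
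$$\int G\,d\nu\ge(1-a)^d\int(G\circ\phi)(1+aQ)\,d\nu.\tag{12}$$
Take $a=\alpha$, and note that $(1-\alpha)^d/e\ge1/3$. Since $\pi'$ is covered,
$$\int n_tG\,d\nu\ge\frac13\int_Un_t\,(G\circ\phi)(1+\alpha Q)\,d\nu.\tag{13}$$

For (a), take $G=1$. Cauchy–Schwarz gives $\int_Un_t\pi_i^{-1}d\nu\ge(t/2)^2/M_{t,i}$. Hence $t\ge\frac{\alpha t^2}{12}\sum_i\pi_i'/M_{t,i}$.

For (b), we have $\alpha h(\pi')=h(\phi(\pi))-(1-\alpha)h(\pi)$. So $\alpha^2h(\pi')^2\le2h(\phi(\pi))^2+2h(\pi)^2$. Integrate this against $n_t$ over $U$ and apply (13) with $G=h^2$. ∎

The next lemma is the center of the analysis. Low regret places half of the exposure on near optimal policies. Past estimates are nearly constant there, so the exposure varies slowly. This makes every near optimal policy covered, which keeps the next estimate accurate and the regret low.

**Lemma 3.4:** *Assume (11) and $\beta^2\ge T/D$. Let $0\le t_1\le T$. Suppose that for $t\le t_1$ there are numbers $e_t\ge0$ with $\varepsilon_t(\pi')\le e_t$ whenever $\pi'$ is covered in round $t$. Suppose also that*
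$$\sum_{t\le t_1}e_t\le\Gamma,\qquad\sum_{t\le t_1}\big(y_t-\langle p_t,f^*\rangle\big)_+\le\Gamma.\tag{14}$$
*Then*
$$\sum_{t\le t_1}(J^*-y_t)\le4\Gamma,\qquad\sum_{t\le t_1}\langle p_t,\Delta\rangle\le5\Gamma.$$
*Moreover, for $t\le t_1$ the set $C_t=\{\Delta\le12\Gamma/t\}$ has $\int_{C_t}n_t\,d\nu\ge t/2$, and all its points are covered in round $t$.*

**Proof.** Note that $\Gamma\ge\sqrt{TD}\ge1$. Let $\pi^*$ be optimal. By (11), every point $\pi^*+(\pi-\pi^*)/(\Lambda T)$ has $\Delta\le1/T$. So (12) gives $\nu(\Delta\le1/T)\ge(\Lambda T)^{-d}$. Since $\int n_{T+1}d\nu=T+1$, some $\pi^\circ$ with $\Delta(\pi^\circ)\le1/T$ satisfies
$$\ln n_{T+1}(\pi^\circ)\le\ln(T+1)+d\ln(\Lambda T)\le D-2.$$

Let $g_\tau=(f_\tau-y_\tau)_+/\beta$, so that $n_t=\prod_{\tau<t}(1+g_\tau)$. The equation for $y_\tau$ and $f_\tau\ge0$ give $y_\tau\ge-\beta/\tau$. Thus $g_\tau\le1/\beta+1/\tau$, and
$$\tfrac12\sum_{\tau\le T}g_\tau^2\le T/\beta^2+2\le D+2.$$
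Since $g\le\ln(1+g)+g^2/2$, we obtain $\sum_{\tau\le T}g_\tau(\pi^\circ)\le2D$. Therefore, for all $t\le T+1$,
$$\sum_{\tau<t}(J^*-y_\tau)\le\sum_{\tau<t}\big(\Delta+\varepsilon_\tau+\beta g_\tau\big)(\pi^\circ)\le3\Gamma+\sum_{\tau<t}\varepsilon_\tau(\pi^\circ).\tag{15}$$

We proceed by induction. Let $t\le t_1+1$, and suppose that $C_\tau$ is covered in round $\tau$ for all $\tau<t$. Since $\pi^\circ\in C_\tau$, (14) and (15) give
$$\sum_{\tau<t}(J^*-y_\tau)\le4\Gamma,\qquad\sum_{\tau<t}\langle p_\tau,\Delta\rangle\le5\Gamma.$$
For $t=t_1+1$ these are the stated bounds. They also imply $\int n_t\Delta\,d\nu\le6\Gamma$. Markov's inequality then gives $\int_{C_t}n_t\,d\nu\ge t/2$.

Let $\pi,\pi'\in C_t$. Both lie in $C_\tau$ for every $\tau<t$, so $\varepsilon_\tau\le e_\tau$ at both. The function $x\mapsto\ln(1+(x-y_\tau)_+/\beta)$ is nondecreasing and $1/\beta$-Lipschitz. By (11),
$$\ln n_t(\pi)-\ln n_t\big((1-\alpha)\pi+\alpha\pi'\big)\le\frac{\alpha\Lambda}\beta\sum_{\tau<t}\Big(\frac{24\Gamma}t+2e_\tau\Big)\le26\alpha\Lambda D=1.$$
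So $\pi'$ is covered in round $t$, with $U=C_t$. ∎

## 4. Efficient Exploration by Hedging over Policies

Fix $\delta\in(0,1)$ and put $\ell=\ln(3mT/\delta)$. Let $\hat r_{t,i}$ be $\mu_{t,i}$ clipped to $[0,1]$. If the sample model also reveals the next state, let $\hat P_{t,i}$ be the empirical transition law of pair $i$. It is arbitrary before the first sample.

**Lemma 4.1:** *With probability at least $1-\delta$, for all $i$ and $t\le T$,*
$$(\hat r_{t,i}-r_i)^2\le\frac{14\ell}{1+Z_{t,i}},\qquad\|\hat P_{t,i}-P_i\|_1^2\le\frac{24|S|\ell}{1+Z_{t,i}},$$
*where the second bound applies when next states are observed.*

**Proof.** Fix $i$ and put $\delta'=\delta/(3m)$. Each of the following three bounds holds for all $t\le T$ with probability at least $1-\delta'$.

First, $\mathbb Ee^{-W}\le e^{-\mathbb EW/2}$ for $W\in[0,1]$. Ville's inequality for nonnegative supermartingales then gives $1+Z_{t,i}\le2N_{t,i}+2\ell$.

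Second, the scalar case of Theorem 1 of Abbasi-Yadkori et al. (2011) gives
$$\Big(\sum_{\tau<t}(Y_{\tau,i}-W_{\tau,i}r_i)\Big)^2\le N_{t,i}\ln(N_{t,i}/\delta'^2).$$
Hence $N_{t,i}(\hat r_{t,i}-r_i)^2\le6\ell$.

Third, an empirical law from $k$ samples has $\ell_1$ error at least $x$ with probability at most $2^{|S|}e^{-kx^2/2}$. This is Hoeffding's inequality applied to each subset of $S$. A union bound over $k\le T$ gives $N_{t,i}\|\hat P_{t,i}-P_i\|_1^2\le8|S|\ell$.

Multiply the first bound by each squared error, and use that these are at most 1 and 4. ∎

**Lemma 4.2:** *Let $\nu$ be the product measure. Suppose (11) holds with $\varepsilon_t(\pi)^2=b\sum_i\pi_i/(1+M_{t,i})$, where $b\ge1$ and $\varepsilon_t\ge|f_t-f^*|$. If $\beta\ge36\sqrt{\Lambda bT/D}$, then Lemma 3.4 applies with $t_1=T$ and $e_t=\sqrt{312\Lambda Db/t}$.*

**Proof.** Clearly $\beta^2\ge T/D$. Lemma 3.3(a) gives $\varepsilon_t\le e_t$ at covered points, and $\sum_te_t\le36\sqrt{\Lambda DbT}\le\Gamma$. Since $y_t\le\langle p_t,f_t\rangle$, the second sum in (14) is at most
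$$\sum_t\langle p_t,\varepsilon_t\rangle\le\Big(bT\sum_{i,t}\frac{M_{t+1,i}-M_{t,i}}{1+M_{t,i}}\Big)^{1/2}\le\sqrt{2bTm\ln(T+2)}\le\Gamma.$$
Here we used Cauchy–Schwarz and $x\le2\ln(1+x)$ on $[0,1]$. ∎

### 4.1. Efficient Learning of Rewards

Suppose the transitions are known. Let $\Pi$ be the occupancy polytope with the product measure, and let $f_t(\rho)=\rho\cdot\hat r_t$. Put $b=14\ell$ and $\Lambda=1$, so that $D=4m\ln(4T)$.

**Theorem 4.3:** *In every MDP with known transitions, the hedging rule with $\beta\ge36\sqrt{bT/D}$ has $\mathrm{Reg}(T)\le5\beta D$ with probability at least $1-\delta$. For the smallest such $\beta$,*
$$\mathrm{Reg}(T)=O\Big(\sqrt{|S||A|T}\,\ln\frac{|S||A|T}\delta\Big).$$

**Proof.** Here $Z_{t,i}=M_{t,i}$, and each $\rho\in\Pi$ is a probability vector. On the event of Lemma 4.1, Jensen's inequality gives
$$\big(f_t(\rho)-f^*(\rho)\big)^2\le b\sum_i\frac{\rho_i}{1+M_{t,i}}.$$
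All the functions are affine, so Lemma 4.2 applies. ∎

In the sample model no learner has a better worst case rate than $\sqrt{|S||A|T}$, for $|A|\ge2$ and $T\ge m$. This is the bandit lower bound (Auer et al., 2002) applied to $|S|$ absorbing states. On the instance of Theorem 3.1, the hedging rule has regret $\tilde O(\sqrt T)$, against $\tilde\Omega(T^{2/3})$ for the exact percentile policy.

For the smallest $\beta$, the ellipsoid in (9) need not contain $f^*$. A larger $\beta$ makes it a true confidence set and also simplifies the shape of $p_t$.

**Corollary 4.4:** *In the same setting, take $\beta=432\sqrt{bDT}$. With probability at least $1-\delta$, the regret is $\tilde O(m^{3/2}\sqrt T)$ and the following hold in every round.*

*(a) The ellipsoid in (9) contains $f^*$, so the true return of $p_t$ is at least $y_t$.*

*(b) The Lebesgue density of the mixture $p_t$ is within a factor 2 of a log-concave function.*

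**Proof.** We work on the event of Lemma 4.1. The regret bound is Theorem 4.3. Part (a) follows from $E_t\le bm\le\beta^2/T\le z_t^2$.

For (b), let $\varepsilon_\tau$ and $e_\tau$ be as in Lemma 4.2, and note that $e_\tau\le\Gamma/\tau$. The function $\varepsilon_\tau^2$ is linear and nonnegative on $\Pi$, and is nonincreasing in $\tau$. If $\Delta(\rho)=12\theta\Gamma/\tau$ with $\theta\ge1$, shrinking $\rho$ toward an optimal point by the factor $1/\theta$ lands in $C_\tau$. Hence $\varepsilon_\tau(\rho)\le\sqrt\theta\,e_\tau$.

Since $C_\tau$ has exposure at least $\tau/2$, the equation for $y_\tau$ gives
$$y_\tau\ge J^*-(13\Gamma+2\beta)/\tau\ge J^*-15\Gamma/\tau.$$
So $f_\tau(\rho)>y_\tau$ forces $12\theta<15+\sqrt\theta$, and thus $\theta<2$. For every $t\ge\tau$, the set $\{p_t>0\}$ therefore lies in $\{\Delta\le24\Gamma/\tau\}$. On the latter set, $|f_t-f_\tau|\le3e_\tau$.

Since $n_t\ge n_\tau$, it follows that $\int n_t(f_t-y_\tau+3e_\tau)_+d\nu\ge\beta$. So $y_t\ge y_\tau-3e_\tau$, and $f_\tau-y_\tau\ge-6e_\tau$ on $\{p_t>0\}$. On this set, the function
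$$\tilde n_t=\prod_{\tau<t}\big(1+(f_\tau-y_\tau)/\beta\big)$$
satisfies $n_t\ge\tilde n_t\ge(1-6\sum_\tau e_\tau/\beta)\,n_t\ge n_t/2$. Finally, $\tilde n_t\,(f_t-y_t)_+\prod_i\rho_i$ is a product of nonnegative affine functions on its convex support, so it is log-concave. ∎

### 4.2. Efficient Learning of Transitions

Now let both $r$ and $P$ be unknown, in the sample model with next states observed. Let $\Pi$ be the set of stationary policies, with coordinates $\pi_i=\pi(a|s)$ and the product measure. Let $f_t(\pi)$ be the return of $\pi$ in the estimated MDP $(\hat r_t,\hat P_t)$, with $q$ known.

**Theorem 4.5:** *Suppose $q(s)\ge q_{\min}>0$ for all $s$. Put $\Lambda=2H/q_{\min}$, $b=76|S|H^3\ell/q_{\min}$ and $\beta=36\sqrt{\Lambda bT/D}$. With probability at least $1-\delta$, the hedging rule has*
$$\mathrm{Reg}(T)\le5\beta D=\tilde O\big(H^2|S|\sqrt{|A|T}/q_{\min}\big).$$

**Proof.** Let $V^\pi$ and $V_t^\pi$ in $[0,1]^S$ be the normalized value functions in the true and estimated MDPs. A subscript $\pi$ denotes averaging over actions. Then
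$$V_t^\pi-V^\pi=(I-\gamma P_\pi)^{-1}\big[(1-\gamma)(\hat r_t-r)_\pi+\gamma(\hat P_t-P)_\pi V_t^\pi\big].$$
With $\xi_i=|\hat r_{t,i}-r_i|+\|\hat P_{t,i}-P_i\|_1$, Jensen's inequality gives $\|V_t^\pi-V^\pi\|_\infty^2\le H^2\sum_i\pi_i\xi_i^2$.

Since $\rho_i^\pi\ge q_{\min}\pi_i/H$, we have $1+Z_{t,i}\ge q_{\min}(1+M_{t,i})/H$. On the event of Lemma 4.1, it follows that $\|V_t^\pi-V^\pi\|_\infty\le\varepsilon_t(\pi)$, with $\varepsilon_t$ as in Lemma 4.2.

It remains to check (11). In any MDP, the policy $\tilde\pi=(1-a)\pi+a\pi'$ satisfies
$$V^{\tilde\pi}-V^\pi=a(I-\gamma P_{\tilde\pi})^{-1}(I-\gamma P_{\pi'})(V^{\pi'}-V^\pi).$$
The sup norm of this vector is at most $2aH\|V^{\pi'}-V^\pi\|_\infty$. In the true MDP, the optimal value function $V^*$ dominates $V^\pi$, so $\|V^*-V^\pi\|_\infty\le\Delta(\pi)/q_{\min}$. This gives the first line of (11). The second line follows from the same identity in the estimated MDP and
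$$\|V_t^{\pi'}-V_t^\pi\|_\infty\le\varepsilon_t(\pi)+\varepsilon_t(\pi')+\big(\Delta(\pi)+\Delta(\pi')\big)/q_{\min}.$$
Lemma 4.2 completes the proof. ∎

Some assumption of this kind is needed for our rule. Consider a chain of $k$ states in which one of two actions advances and the other ends in an absorbing state. Let the only reward be at the end, with no noise and $\mu_0=0$. Until that reward is seen we have $f_t=0$ and $p_t=1$, so each round finds it with probability at most $2^{-k}$.

### 4.3. Efficient Learning with Function Approximation

Each round now begins with an observed context $x$, drawn independently from an unknown law on a countable set. Returns and regret are averaged over $x$. Each context has a known policy set $\Pi_x$, and one reading in $[0,1]$ is obtained per round. The mean of the reading is given by an unknown member of a known class $\mathcal F$ of $[0,1]$-valued functions. We consider two cases, both with $\Lambda=1$.

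**(a) Pair readings.** $\Pi_x$ is the occupancy polytope of an MDP with known transitions and at most $m$ pairs, with the product measure. Members of $\mathcal F$ are reward functions of $(x,i)$. The reading is taken at an observed pair drawn from the occupancy. Put $\kappa=312D$.

**(b) Return readings.** $\Pi_x$ is a compact convex set of dimension at most $d$, with the uniform measure. Members of $\mathcal F$ are functions of $(x,\pi)$ that are affine in $\pi$. The mean of the reading is the return of the policy drawn. Put $\kappa=16(26D)^2$.

The estimate $f_t$ comes from a least squares fit in $\mathcal F$ to all past readings, which we assume to exist. Rule (8) is applied separately to each context. The exposure at $x$ counts the mixtures that would have been played at $x$, and it can be recomputed from past estimates.

Let $\mathcal F_T\subseteq\mathcal F$ be a finite $1/T$-net in the sup norm, and put $\bar E=9+3\ln(|\mathcal F_T|/\delta)$.

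**Theorem 4.6:** *In either case, take $\beta D=\sqrt{\kappa\bar ET\ln(eT)}$. With probability at least $1-\delta$, the following holds. In each round, the objective (8), averaged over contexts and reduced by $\bar E/(2\beta)$, is a lower bound on the true return for every choice of mixtures. Its maximum $\underline v_t$, which the rule attains, satisfies*
$$\mathrm{Reg}(T)\le\sum_{t\le T}(J^*-\underline v_t)\le12\beta D.$$
*The right side is $\tilde O(\sqrt{mT\bar E})$ in case (a) and $\tilde O(d\sqrt{T\bar E})$ in case (b).*

**Proof.** In case (a), let $\mathcal E_t(x)$ be the sum over pairs of $M_{t,i}$ times the squared error of the fitted reward. In case (b), let $\mathcal E_t(x)=E_t(x)$. In both cases $E_t(x)\le\mathcal E_t(x)$. By Jensen's inequality and Lemma 3.3, every covered policy satisfies
$$(f_t-f^*)^2\le\kappa\,\mathcal E_t(x)/t.\tag{16}$$

*Regression.* Fix a member of $\mathcal F_T$. Let $h_\tau$ be its error at the point observed in round $\tau$. Let $X_\tau$ be its squared loss there minus that of the true function. Given the observed point, Hoeffding's lemma yields
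$$\mathbb Ee^{-X_\tau}\le e^{-h_\tau^2/2}\le1-h_\tau^2/3.$$
By Ville's inequality and a union bound, with probability at least $1-\delta$, all members of $\mathcal F_T$ and all $t$ satisfy
$$\sum_{\tau<t}\mathbb E[h_\tau^2\mid\text{past}]\le3\sum_{\tau<t}X_\tau+3\ln(|\mathcal F_T|/\delta).$$
The net point nearest to the least squares fit has $\sum_{\tau<t}X_\tau\le2$. Passing from it to the fit adds at most 2 to the left side, and the initial exposure adds at most 1. Thus $\mathbb E_x\mathcal E_t(x)\le\bar E$ for all $t\le T$. By (10), the stated lower bound on the return is valid.

*One context.* This controls the error only on average, so some contexts may lose coverage. We bound the loss at each context in terms of its own errors. Fix $x$, and put
$$B=\kappa\sum_{t\le T}\mathcal E_t(x)/t,\qquad t_1=\min\{T,\lfloor\Gamma^2/B\rfloor\},$$
with $t_1=T$ if $B=0$. Take $\varepsilon_t=|f_t-f^*|$ and $e_t=\sqrt{\kappa\mathcal E_t(x)/t}$, as (16) permits. Cauchy–Schwarz gives $\sum_{t\le t_1}e_t\le\sqrt{t_1B}\le\Gamma$.

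By (10), $y_t\le v_t$ and $\kappa\ge D$, the second sum in (14) is at most
$$\sum_{t\le t_1}\frac{\mathcal E_t(x)}{2\beta}\le\frac{t_1B}{2\Gamma}\le\Gamma.$$
Also $\beta^2\ge T/D$. So Lemma 3.4 gives $\sum_{t\le t_1}(J^*(x)-v_t(x))\le4\Gamma$ and $\int n_{t_1+1}\Delta\,d\nu\le6\Gamma$.

For $t_1<t\le T$, compare $p_t$ with the mixture $u=n_{t_1+1}/(t_1+1)$, which has $\|u\|_t^2\le1/(t_1+1)$. By (8), (10) and $t_1+1>\Gamma^2/B$,
$$J^*(x)-v_t(x)\le\frac{6\Gamma+\beta}{t_1+1}+\frac{\mathcal E_t(x)}{2\beta}\le\frac{7B}\Gamma+\frac{\mathcal E_t(x)}{2\beta}.$$

*Averaging.* We have $\mathbb E_xB\le\kappa\bar E\ln(eT)=\Gamma^2/T$ and $T\bar E/\beta\le\Gamma$. Therefore
$$\sum_{t\le T}(J^*-\underline v_t)\le4\Gamma+\frac{7T\,\mathbb E_xB}\Gamma+\frac{T\bar E}\beta\le12\Gamma.\qquad∎$$

With a single state, case (a) is the realizable contextual bandit. For a finite class the bound is $\tilde O(\sqrt{|A|T\ln|\mathcal F|})$, which matches the lower bound of Agarwal et al. (2012) up to logarithms. Here even the pessimistic values $\underline v_t$ approach $J^*$ at the minimax rate.

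Case (b) contains every MDP with known transitions and rewards linear in $d$ features. Take $\Pi$ to be the set of attainable expected feature vectors, and $\mathcal F$ the set of affine maps from $\Pi$ to $[0,1]$. A volume argument gives $\ln|\mathcal F_T|\le(d+1)\ln(3T)$. The regret is then $\tilde O(d^{3/2}\sqrt T)$, whatever $|S|$, $|A|$ and $\gamma$.

## 5. Discussion

Later work on the percentile criterion has mainly sought less conservative policies for a fixed data set (Behzadian et al., 2021; Lobo et al., 2023). Theorems 3.1 and 4.3 show that the priorities can reverse when the policy produces the next data set. The exact posterior variance lets the learner abandon a good route, while a more conservative variance keeps that route covered.

The penalty in (8) is not new. It is the second moment of an importance weight, used in various forms by Swaminathan and Joachims (2015) and Huang et al. (2024). Metelli et al. (2018) apply such a penalty to distributions over policy parameters. The closest analysis of repeated deployment is by Zenati et al. (2023). They assume bounded importance weights between any two policies, and a Hölderian error bound for their faster rates. Lemma 3.4 needs neither assumption, since it shows that the rule preserves the coverage it requires.

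Several ideas in the proofs come from elsewhere. The shrinking argument behind (15) is that of universal portfolios (Blum & Kalai, 1999). Lemma 3.3(a) plays the role that the logarithmic barrier and inverse gap weighting play in Abernethy et al. (2008) and Foster and Rakhlin (2020). Those algorithms impose exploration by design. The regression bound is standard (Agarwal et al., 2012), and recomputing past decisions at the current context follows Xu and Zeevi (2020).

The results have limits. Theorem 3.1 is proved for the fleet model and for the stated schedules, and we do not show that its exponent is tight. The hedging rule needs $T$ and a suitable reference measure, and its percentile refers to a working model rather than the posterior. Theorem 4.5 needs $q_{\min}>0$ and is not claimed to be minimax. Case (b) of Theorem 4.6 is a factor $\sqrt d$ worse than deliberate exploration (Zhu et al., 2022). Finally, rule (8) requires integration over $\Pi$. Corollary 4.4(b) suggests an implementation by log-concave sampling, but we have not analyzed one.
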